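\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\stat}[2]{\par\vskip2mm\textsc{#1}.--- {\itshape #2}\par\vskip2mm}
\newcommand{\step}[1]{\par\vskip2mm\textit{#1}.}

\begin{document}

\title{Tur\'an's Random Sums and the Sharp Uniform Uncertainty Principle for Small Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Kahane \cite{K1} deduced from a theorem in Tur\'an's book \cite{Tu} that $CT^2\log N$ random frequencies suffice to reconstruct all signals carried by $T$ points of $\Z_N$. That theorem says that $n$ random points measure the energy of every trigonometric polynomial with two terms with a relative error $O(\sqrt{\log N/n})$. Passing to $T$ terms by the triangle inequality multiplies the error by $T$. This article shows that the right factor is $\sqrt T$, without any further logarithm, for all $N$ and $T$ as soon as $n\ge T\log N\log^2(eN/T)$. The bound on the loss of energy needs no condition on $n$. Part~1 gives the statements. The main tool is a theorem on the set where a power sum is large (parts 2 to 4), which parts 5 and 6 apply to sampling. Part~7 shows that the estimate is sharp.

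\section{The theorem and its consequences}

Let $N\ge2$ be any integer, $G=\Z_N$ and $e(u)=e^{2\pi iu}$. To a signal $x:G\to\mathbb C$ we attach
$$
f_x(\omega)=\sum_{t\in G}x(t)e(-t\omega/N)=\sqrt N\,\hat x(\omega).
$$
Let $\mu$ be the uniform probability on $\Z_N$, so that $\mu(|f_x|^2)=\|x\|_2^2$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and $\mu_n(h)=\frac1n\sum h(X_j)$. The distortion, or restricted isometry constant, is
$$
\delta_T=\sup\big\{\,|\mu_n(|f_x|^2)-1| : \|x\|_2=1,\ \|x\|_0\le T\big\},
$$
where $\|x\|_0$ is the size of the support. In particular $\delta_2=\max_{t\ne0}|\frac1n\sum e(tX_j/N)|$. The letters $c,C$ denote positive constants, absolute unless they carry a parameter as an index.

\stat{Theorem A {\rm(Theorem 2 in \cite{K1}, after 11.6 in \cite{Tu})}}{For $N$ prime $\ge5$, $n\ge2$ and $0<\delta<1$, one has $P(\delta_2\ge\delta)\le2Ne^{-n\delta^2/2}$.}

Cand\`es, Romberg and Tao \cite{CRT} showed that $CT\log N$ random frequencies reconstruct one given signal. The smallness of $\delta_T$ takes care of all signals at once; it is the uniform uncertainty principle, proved by Cand\`es and Tao \cite{CT} for $n\ge CT\log^6N$. The conjectured order is $T\log N$ (see \cite{RV}, and \cite{BLM} for a lower bound). After the improvements in \cite{RV,Bo,HR}, the best published estimate I know is due to Burstein, Iosevich and Krause. They sample without repetition.

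\stat{Theorem B {\rm(1.6 in \cite{BIK})}}{For $0<\delta<\frac14$, one has $\delta_T\le\delta$ with high probability if $C\delta^{-5}\,T\log(2eN/T)\log(2T/\delta)\le n\le N/2$.}

They indicate that $\delta^{-5}$ can be lowered to $\delta^{-2}\log(2/\delta)$. These results also hold for the Walsh system, where two logarithms are necessary \cite{BLLMR}. So the second logarithm cannot be removed without using the arithmetic of the group. Put
$$
\KK_T=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt T\},\qquad \Delta=\sqrt{\frac{T\log N}{n}} .
$$
The set $\KK_T$ contains the unit vectors carried by $T$ points.

\stat{Theorem 1}{For all integers $N\ge2$, $1\le T\le N$ and $n\ge1$,
$$
E\sup_{x\in\KK_T}\big(\|x\|_2^2-\mu_n(|f_x|^2)\big)\le C\Delta,\leqno(1)
$$
$$
E\sup_{x\in\KK_T}\big(\mu_n(|f_x|^2)-\|x\|_2^2\big)\le C\Delta+C\Delta^2\log(eN/T).\leqno(2)
$$
If $T\ge2$ and $n\ge T\log N$, then $E\delta_T\ge c\Delta$. Hence, for $T\ge2$ and $n\ge T\log N\log^2(eN/T)$,
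$$
c\sqrt{\frac{T\log N}n}\le E\delta_T\le C\sqrt{\frac{T\log N}n}.
$$}

On $\KK_T$ we have $|f_x|^2\le T$ and $\mu(|f_x|^4)\le T$. By Talagrand's inequality \cite[ch.~12]{BoLuMa}, each supremum exceeds twice its mean by at most $C\sqrt{Tu/n}+CTu/n$, except with probability $e^{-u}$. This gives the form of Theorem~A for $T$ terms.

\stat{Corollary 1}{Let $\beta\ge1$, $0<\delta<1$ and $n\ge C\beta\delta^{-2}T\log N$. With probability at least $1-N^{-\beta}$, all unit vectors of $\KK_T$ satisfy $\mu_n(|f_x|^2)\ge1-\delta$. If $\delta\le1/\log(eN/T)$, they also satisfy $\mu_n(|f_x|^2)\le1+\delta$.}

The first half alone replaces $T^2$ by $T$ in Theorem~3 of \cite{K1}.

\stat{Corollary 2}{Let $\beta\ge1$, $n\ge C\beta T\log N$ and $\Omega=\{X_1,\dots,X_n\}$. With probability at least $1-N^{-\beta}$, every $x$ with $\|x\|_0\le T$ is the only signal of least $\ell^1$ norm with the given $\hat x|_\Omega$.}

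Indeed $\|x+z\|_1\le\|x\|_1$ implies $\|z\|_1\le2\sqrt T\|z\|_2$. If also $\hat z|_\Omega=0$, Corollary~1 with $\min(4T,N)$ and $\delta=\frac12$ gives $z=0$.

The exact dependence on $n$ lets us pass to the limit $n\to\infty$. We find that a random circulant graph obeys the usual discrepancy bound of a graph with independent edges.

\stat{Corollary 3}{Let $\varepsilon_t$ $(t\in\Z_N)$ be independent random signs. With probability at least $1-1/N$, for all $A,B\subset\Z_N$,
$$
\Big|\sum_{a\in A,\,b\in B}\varepsilon_{a-b}\Big|\le C\sqrt{|A|\,|B|\,(|A|+|B|)\log N}.
$$}

Thus the sum is $o(|A||B|)$ once both sizes are large compared with $\log N$. Compare \cite{Mr,KS}, where sizes $(\log N)^{1+\epsilon}$ are reached in general abelian groups.

To prove it, note that the variables $n^{-1/2}\sum_j(\cos+\sin)(2\pi tX_j/N)$, $t\ne0$, converge in law to independent standard Gaussian variables $g_t$. By Theorem~1 and Fatou's lemma, the maximum of $|\sum_{a\ne b}g_{a-b}|/\sqrt{|A||B|}$ over $|A\cup B|\le T$ has mean at most $C\sqrt{T\log N}$. By Jensen's inequality the same holds for signs, and the terms $a=b$ add at most 1. This maximum is convex and $\sqrt T$-Lipschitz in the signs. We conclude by concentration \cite[ch.~6]{BoLuMa} and a union bound over $T$.

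For bounded $N$, Theorem~1 follows from second and fourth moments. From now on $N$ is large.

\section{The set where Tur\'an's inequality fails}

For a nonempty $A\subset\Z_N$ let $p_A(t)=|A|^{-1}\sum_{\omega\in A}e(-t\omega/N)$ and $\Spec_\rho(A)=\{t:|p_A(t)|\ge\rho\}$. By Parseval's formula this set has at most $s=N/(\rho^2|A|)$ points. Chang's lemma \cite{Ch} spans it with $C\rho^{-2}\log(2N/|A|)$ elements. If a small part may be neglected, it can be located with no such logarithm.

\stat{Theorem 2}{Let $\gamma>0$, $0<\rho\le1$ and $0<\epsilon\le\frac12$. There is a family of at most $N^{C_\gamma\epsilon^{-\gamma}\rho^{-2}}$ subsets of $\Z_N$ such that, for every nonempty $A$, some member $U$ satisfies
$$
|U|\le Cs\log(1/\epsilon),\qquad|\Spec_\rho(A)\setminus U|\le\epsilon s\qquad\Big(s=\frac N{\rho^2|A|}\Big).
$$}

It is convenient to count by descriptions. An object is \emph{described with $b$ bits} if it is the image of a binary word of length at most $b$ under a map fixed in advance, whose domain is prefix-free. The map may depend on $N$ and on the parameters of the statement, but not on the signal or set under study. No efficient algorithm is implied. Lengths add when descriptions are combined, and $\sum2^{-b}\le1$ over the objects. Integers of size $N^{O(1)}$ cost $O(\log N)$ bits. So does a set $\{|h|\ge\theta\}$ when $h$ is known, since its size determines it.

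The proof uses three lemmas. The first is the method of multiplicative weights; its use with one entropy budget for several levels comes from \cite{BIK}. Write $\Ent(w|w')=\sum w_a\log(w_a/w'_a)$.

\stat{Lemma 1}{Suppose we know finitely many functions $\psi_a$ on $\Z_N$ with $|\psi_a|\le R$, a positive probability vector $w^0$, and numbers $L_1>\dots>L_k>0$. Put $\psi_w=\sum w_a\psi_a$. For every probability vector $w$ there are $w^1,\dots,w^k$ with $\|\psi_w-\psi_{w^i}\|_\infty\le L_i$, where $w^i$ is described from $w^{i-1}$ with $C(1+n_i)\log N$ bits and $\sum n_iL_i^2\le4R^2\Ent(w|w^0)$.}

Indeed, if the current vector $w'$ fails at the level $L$, there are $\omega$ and $\sigma\in\{\pm1,\pm i\}$ with $\re\sigma(\psi_w-\psi_{w'})(\omega)>L/\sqrt2$. Record them, multiply $w'_a$ by $\exp(\theta\re\sigma\psi_a(\omega))$ with $\theta=L/(\sqrt2R^2)$, and normalize. By Hoeffding's lemma $\Ent(w|w')$ decreases by at least $\theta L/\sqrt2-\theta^2R^2/2=L^2/(4R^2)$. This proves the lemma, $n_i$ being the number of updates at the level $L_i$.

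The two other lemmas are proved in parts 3 and 4. In both, $q\ge2$ is an integer. We write $F$ for the unitary Fourier transform and $E_q(S)$ for the number of solutions of $t_1+\dots+t_q=t_1'+\dots+t_q'$ in $S$.

\stat{Lemma 2}{Suppose $J\ge K=|S||A|/N\ge(C_q\log N)^{C_q}$. Let $\tilde p_S,\tilde p_A$ be the empirical versions of $p_S,p_A$, formed with $J$ points of $S$ and $J$ points of $A$, all independent and uniform. For $u\ge1$ put
$$
A'=\{|\tilde p_S-p_S|>u/\sqrt J\},\qquad S'=\{|\tilde p_A-p_A|>u/\sqrt J\}.
$$
Then $E\|1_{A'}F1_{S'}\|^2\le C_qu^{-2q}$, for the operator norm on $\ell^2$.}

\stat{Lemma 3}{Let $K\ge2$ and $S\subset\Z_N$. There is a set $V$, described with $C_qK(\log N+\log^CK)$ bits, such that $|V|\le|S|\exp(C_q\log^CK)$ and $E_q(S\setminus V)\le|S|^{2q-1}K^{1-q}$.}

\step{Extremal pairs} For nonempty sets put
$$
\Sigma(S,A)=\sum_{t\in S,\,\omega\in A}e(-t\omega/N),\quad
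\kappa=\frac{|\Sigma(S,A)|}{\sqrt{N|S||A|}}\le1,\quad\lambda=\frac{|\Sigma(S,A)|}{|S||A|}.
$$
Thus $K=|S||A|/N=\kappa^2/\lambda^2$. Call $(S,A)$ extremal if no pair of subsets has a larger $\kappa$, that is, if
$$
|\Sigma(S_0,A_0)|\le|\Sigma(S,A)|\sqrt{\frac{|S_0||A_0|}{|S||A|}}\qquad(S_0\subset S,\ A_0\subset A).\leqno(3)
$$
Then $\kappa\ge N^{-1/2}$ and $\lambda\ge1/N$. We shall prove the following.

\vskip2mm\noindent$(*)$\quad\textit{For an extremal pair there is a set $U$, described with $C_q\kappa^{-3/(q-1)}\lambda^{-2}\log N$ bits, such that $|U|\le C\kappa^{-2}|S|$ and $|U\cap S|\ge|S|/400$.}\vskip2mm

Choose $|\sigma|=1$ with $\sigma\Sigma(S,A)>0$. Removing one point in (3) gives
$$
\re\sigma p_A\ge\lambda/2\ \text{ on }S,\qquad\re\sigma p_S\ge\lambda/2\ \text{ on }A.\leqno(4)
$$
For $A_0\subset A$ put $h(t)=\Sigma(\{t\},A_0)/|A|$. By Parseval's formula
$$
|\{|h|\ge\lambda/4\}|\le16\kappa^{-2}|S|.\leqno(5)
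$$
The points of $S$ where $|h|<\lambda/2$ contribute at most $\frac12|\Sigma(S,A)|$ to $\Sigma(S_0,A_0)$. So (3) gives
$$
|\Sigma(S_0,A_0)|\ge\tfrac7{10}|\Sigma(S,A)|\ \Longrightarrow\ |S_0\cap\{|h|\ge\lambda/2\}|\ge|S|/25.\leqno(6)
$$

\step{First case: $K\ge(C_q\log N)^{C_q}$} Apply Lemma~2 with $J=\lceil C_q\kappa^{-2/q}\lambda^{-2}\rceil$ and $u=\lambda\sqrt J/8$. A given point lies in $S'$, or in $A'$, with probability at most $u^{-2}$. So some choice of the $2J$ points gives
$$
\|1_{A'}F1_{S'}\|\le\kappa/10,\qquad|S\cap S'|\le|S|/400,\qquad|A\cap A'|\le|A|/400.
$$
Record these points, and put $\tilde S=\{|\tilde p_A|\ge3\lambda/8\}$, $\tilde A=\{|\tilde p_S|\ge3\lambda/8\}$. By (4) and (5), $\tilde S$ contains $S\setminus S'$ and has at most $16\kappa^{-2}|S|$ points outside $S'$. The same holds for $\tilde A$. Choose $U,V$ by a fixed rule so as to minimize $\|1_{\tilde A\setminus V}F1_{\tilde S\setminus U}\|$ subject to $|U|\le16\kappa^{-2}|S|$ and $|V|\le16\kappa^{-2}|A|$. This choice uses only the recorded data and two integers, and the minimum is at most $\kappa/10$.

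If $|U\cap S|\ge|S|/400$ we are done. Otherwise put $S_0=(S\cap\tilde S)\setminus U$ and $A_0=A\cap\tilde A\cap V$. Each of
$$
\Sigma(S\setminus S_0,A),\qquad\Sigma(S_0,A\setminus\tilde A),\qquad\Sigma(S_0,(A\cap\tilde A)\setminus V)
$$
has modulus at most $\frac1{10}|\Sigma(S,A)|$, the first two by (3) and the last by the choice of $U,V$. So (6) applies.

Now use Lemma~1 with the zero function, of weight $\frac12$, and the characters indexed by $V$, with equal weights. The function $h$ is a convex combination of these with relative entropy at most $\log(32\kappa^{-2})$. Hence $C\lambda^{-2}\log(2/\kappa)\log N$ bits describe a function $\tilde h$ with $\|\tilde h-h\|_\infty\le\lambda/8$. By (5) and (6), the set $\{|\tilde h|\ge3\lambda/8\}$ satisfies $(*)$.

\step{Second case: $K<(C_q\log N)^{C_q}$} If $S_1\subset S$ and $|S_1|\ge|S|/100$, then (4) and H\"older's inequality give
$$
E_q(S_1)\ge\frac{|A|}N\Big(\frac{\lambda|S_1|}2\Big)^{2q}\ge c_q\kappa^2\lambda^{2q-2}|S|^{2q-1}.
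$$
Apply Lemma~3 to $S$, and likewise to $A$, with the parameter $C_q\kappa^{-2/(q-1)}\lambda^{-2}$. We get sets $U_0,V_0$ such that $S_0=S\cap U_0$ and $A_0=A\cap V_0$ miss at most one hundredth of $S$ and $A$. Moreover $|U_0|\le Q|S|$ and $|V_0|\le Q|A|$, for an integer $Q\ge2$ with
$$
\log Q\le C_q\big(\log\log N+\log(2/\kappa)\big)^C .
$$
By (3), the hypothesis of (6) holds.

Estimate $h$ by an empirical mean $\tilde h$ over $J=\lceil C\lambda^{-2}\log Q\rceil$ random points of $A_0$. By Hoeffding's inequality, with probability at least $\frac12$ we have $|\tilde h-h|\le\lambda/8$ at all but $|S|/100$ points of $U_0$. For such a tuple, $U=U_0\cap\{|\tilde h|\ge3\lambda/8\}$ has the size and intersection required in $(*)$.

These good tuples have density at least $\pi=\frac12(2Q)^{-J}$ in $V_0^J$, and there are at most $4^N$ pairs $(S,A)$. By a random choice, there is a list of $\lceil4N/\pi\rceil$ tuples, depending only on $V_0,Q,J$, which contains a good tuple for every pair leading to these data. An index in this list costs $C(\log N+\lambda^{-2}\log^2Q)$ bits. This cost and that of $U_0,V_0$ are within the bound in $(*)$, which is now proved.

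\step{Proof of Theorem 2} Let $Y$ be the part of $\Spec_\rho(A)$ not yet covered, and suppose $|Y|>\epsilon s$. On a quarter of $Y$ the values of $p_A$ lie in one quadrant. Hence a pair $S\subset Y$, $A_1\subset A$ with the largest $\kappa$ is extremal and satisfies
$$
\kappa^2\ge\frac{|Y|}{8s}\ge\frac\epsilon8,\qquad\lambda^{-2}=\frac{|S||A_1|}{N\kappa^2}\le8\rho^{-2}\frac{|S|}{|Y|}.
$$
By $(*)$ we cover $|S|/400$ new points with a set of size at most $Cs|S|/|Y|$, at the cost of $C_q\epsilon^{-2/(q-1)}\rho^{-2}(|S|/|Y|)\log N$ bits. Repeat until $|Y|\le\epsilon s$. The ratios $|S|/|Y|$ add up to at most $C\log(1/\epsilon)$. Taking $q$ large proves Theorem~2.

\section{Two random polynomials: proof of Lemma 2}

The idea is that the two sampling errors behave like free random variables, as in \cite{BBH}. The passage through a spectral radius is a form of the non-backtracking method (see \cite{BC}), and the final count follows F\"uredi and Koml\'os \cite{FK}. We may assume that $u$ is large in terms of $q$.

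\step{Gaussian coefficients} Let $t_j^+,t_j^-$ be independent and uniform in $S$. Let $g_j$ be independent standard complex Gaussian variables, and $\Gamma^\pm(\omega)=J^{-1/2}\sum g_je(-t_j^\pm\omega/N)$. Realize the sample by taking $t_j=t_j^+$ or $t_j^-$ according to the sign of $\re g_j$. Given the $t_j$, the variable $\Gamma^+-\Gamma^-$ has mean $\sqrt{J/\pi}\,(\tilde p_S-p_S)$ and variance at most 4. By Chebyshev's inequality,
$$
1_{A'}\le2E\big(1_{|\Gamma^+|>u/8}+1_{|\Gamma^-|>u/8}\,\big|\,t_1,\dots,t_J\big),
$$
and similarly for $S'$. The quantity $\|v^{1/2}Fw^{1/2}\|^2$ is increasing and sublinear in each of the nonnegative functions $v,w$. It is therefore enough to treat Gaussian polynomials.

Let $\mathsf T^t$ be translation by $t$, and $\mathsf M^\omega$ multiplication by $e(-\omega\,\cdot/N)$. Then $\mathsf M^\omega\mathsf T^t=e(-t\omega/N)\mathsf T^t\mathsf M^\omega$. With $t_j\in S$, $\omega_j\in A$ and $g_j,g_j'$ all independent, put
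$$
\Gamma=J^{-1/2}\sum g_j\mathsf T^{t_j},\qquad\Gamma'=J^{-1/2}\sum g'_j\mathsf M^{\omega_j}.
$$
Let $\Pi,\Pi'$ be the spectral projections on $\{|\Gamma|>u\}$ and $\{|\Gamma'|>u\}$. We must show that $E\|\Pi\Pi'\|^2\le C_qu^{-2q}$.

\step{A spectral radius} Put $a=|\Gamma|^{2q}/q!-1$, $b=|\Gamma'|^{2q}/q!-1$ and $\theta=\sqrt{q!}\,u^{-q}\le\frac12$. Suppose that the spectral radius of $ab$ is less than $\theta^{-2}$. For $0\le y\le\theta$ the Hermitian operator
$$
(1+ya)^{-1}+(1+yb)^{-1}-1=(1+ya)^{-1}(1-y^2ab)(1+yb)^{-1}
$$
is invertible, hence positive by continuity from $y=0$. Now $(1+\theta a)^{-1}\le(1+2\theta)(1-\Pi)+\theta$, and likewise for $b$. It follows that $\|\Pi+\Pi'\|\le1+4\theta$, so $\|\Pi\Pi'\|\le4\theta$.

Take $k=\lceil\log N\rceil$. We shall prove that
$$
E\|(ab)^k\|_{HS}^2\le NC_q^{\,k}.\leqno(7)
$$
By Markov's inequality, the spectral radius then reaches $\theta^{-2}$ with probability at most $C_q\theta^2$, and the lemma follows.

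\step{Diagrams} Put $m=2k+1$. The squared norm in (7) is the trace of $\prod_{i=1}^ma_ib_i$, where $a_{k+1}=b_m=1$ and the other factors are $a$ and $b$. Apply Wick's formula. A matching of the factors $\Gamma$ with the factors $\Gamma^*$ gives a directed multigraph on $\{1,\dots,m\}$, each edge of which carries $t_j$ for an independent uniform index $j$. The term $-1$ in $a$ cancels exactly those matchings in which some factor $a$ is matched only with itself. So the components form a partition $\pi$ whose only singleton is $\{k+1\}$. A matching for $\Gamma'$ gives in the same way a partition $\pi'$, whose only singleton is $\{m\}$.

Let $\alpha_i$ and $\beta_i$ be the signed sums of the labels at the vertex $i$ in the two graphs. Since $\sum\alpha_i=\sum\beta_i=0$, the pair of matchings contributes at most
$$
N\,|E\,e(-B(\alpha,\beta)/N)|,\qquad B(\alpha,\beta)=\sum_{i'<i}\alpha_i\beta_{i'}.
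$$
As a bilinear form in the edge labels, $B$ has integer entries of modulus at most 2. Its rank $r$ is that of $B$ on $V_\pi\times V_{\pi'}$, where $V_\pi\subset\R^m$ consists of the vectors with zero sum on each class of $\pi$. We claim that
$$
|E\,e(-B(\alpha,\beta)/N)|\le3(C_qm/K)^{r/8}.\leqno(8)
$$

Fix a nonsingular minor of order $r$. The probability that at least $r/4$ of its rows share their index $j$ with another edge is at most $2^r(qm/J)^{r/8}$, and similarly for columns. Outside these events there remains a nonsingular minor $M$, of order $r'\ge r/2$, whose labels are independent of each other and of all the others. Fix the others. The kernel of $M$ on $\Z_N^{r'}$ has at most $|\det M|\le(2m)^{r'}$ elements, by the Smith normal form. For functions $\varphi,\psi$ of modulus 1, Parseval's formula on $\Z_N^{r'}$ then gives
$$
\big|E_{t\in S^{r'},\,\omega\in A^{r'}}\ \varphi(t)\psi(\omega)e(-t\cdot M\omega/N)\big|\le\Big(\frac{2mN}{|S||A|}\Big)^{r'/2}.
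$$
This proves (8).

\step{Counting} We show that at most $3^mm^{C(r+1)}$ pairs $(\pi,\pi')$ have rank $r$. Since $B$ has rank $m-1$ on $\R^m$, we have $r\ge m-1-|\pi|-|\pi'|$. If $m'$ points lie in classes of $\pi$ of size at least 3, then $|\pi|\le(m+1)/2-m'/6$, and similarly for $\pi'$. Hence $|\pi|\ge m/2-O(r+1)$, and in each partition all but $O(r+1)$ points lie in classes of size 2.

Let $v_i$ be the class of $\pi$ containing $i$, and $v_{m+1}=v_1$. Regard $i$ as the step from $v_i$ to $v_{i+1}$ of a closed walk. A vector $\beta\in V_{\pi'}$ with $B(V_\pi,\beta)=0$ has partial sums constant on the classes of $\pi$. Thus $\beta_i=h(v_{i+1})-h(v_i)$ for some $h:\pi\to\R$. These vectors form a space of dimension $m-|\pi'|-r$. Consequently the linear forms
$$
h\mapsto h(v_{i+1})-h(v_i)+h(v_{i'+1})-h(v_{i'})\qquad(\{i,i'\}\in\pi')
$$
span a space of dimension at most $|\pi|+|\pi'|-m+r\le r+1$. Together they involve at most $4(r+1)$ classes, and these classes meet $O(r+1)$ steps. So only $O(r+1)$ of the forms are nonzero.

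Call a step new if it reaches a class for the first time. There are $|\pi|-1$ new steps. If $i$ is new and the form of $\{i,i'\}\in\pi'$ is zero, then $i'$ is the same step taken backwards at a later time; call it a return. New steps and returns account for all but $O(r+1)$ steps. The origin of a return determines its partner, hence its endpoint. The walk is therefore determined by the types of the steps and $O(r+1)$ endpoints. This gives $\pi$, and it gives $\pi'$ outside $O(r+1)$ points. The count follows.

A given pair of partitions comes from at most $C_q^mm^{C_q(r+1)}$ pairs of matchings, since a factor $\Gamma$ or $\Gamma'$ in a class of size 2 has at most $2q$ possible partners. By (8), the left side of (7) is at most
$$
NC_q^m\sum_{r\ge0}m^{C_q(r+1)}(C_qm/K)^{r/8}.
$$
The hypothesis on $K$ gives (7). Lemma~2 is proved.

\section{Additive relations: proof of Lemma 3}

This is where it is essential that the group is cyclic. Constants in this part may depend on $q$, except those in the exponents of $\log K$.

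Suppose that the part of $S$ not yet covered has $E_q>|S|^{2q-1}K^{1-q}$. Choose in it a nonempty $S_1$ maximizing $E_q(S_1)/|S_1|^q$, and write this maximum as $(|S_1|/K_1)^{q-1}$. Then $1\le K_1\le K|S_1|/|S|$. It suffices to cover $c|S_1|$ points of $S_1$ by a set of size $|S_1|\exp(C\log^C2K_1)$, at the cost of $CK_1(\log N+\log^C2K_1)$ bits. Indeed, on repeating this, the numbers $K_1$ add up to at most $CK$.

So we change notation and assume, with $s=|S|$ and $K\ge1$, that
$$
\mathcal E:=E_q(S)=s^{2q-1}K^{1-q},\qquad E_q(Y)\le(|Y|/s)^q\,\mathcal E\quad(Y\subset S).\leqno(9)
$$
The degree of $t$ is the number of relations with $t_1=t$. Removing one point in (9) shows that every degree is at least $\mathcal E/(2qs)$. By log-convexity of moments,
$$
\mathcal E':=E_{q-1}(S)\le K\mathcal E/s^2.\leqno(10)
$$

\step{A progression} We have $E_2(S)\ge s^3K^{1-q}$. The Balog--Szemer\'edi--Gowers theorem \cite[\S2.5]{TV} gives $Y\subset S$ with $|Y|\ge cK^{-C}s$ and $|Y+Y|\le CK^C|Y|$. Sanders' theorem \cite[1.1]{Sa} says that if $|Y+Y|\le D|Y|$, then $2Y-2Y$ contains a symmetric coset progression of dimension $O(\log^62D)$ and size at least $\exp(-O(\log^72D))|Y|$. A subgroup of $\Z_N$ is cyclic and counts for one more dimension.

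Put $\ell=C\log^72K$. By the Pl\"unnecke--Ruzsa inequality and Ruzsa's covering lemma \cite{TV}, we obtain
$$
P=\Big\{\sum_{i=1}^dn_ig_i:|n_i|\le L_i\Big\},\qquad d\le\ell,\quad|P|\le e^\ell s,
$$
a translate of which contains at least $e^{-\ell}s$ points of $S$. It is described with $Cd\log N$ bits, and the sumset $jP$ is covered by $j^d$ translates of $P$.

\step{A large part of $S$ lies in few translates} Put $Q_i=e^\ell M^i$, where $M=e^{C\ell}$ with $C$ large, and
$$
B_i=\{t\in S:|S\cap(t+2P)|\ge s/Q_i\}.
$$
Then $|B_0|\ge e^{-\ell}s$, so $|B_{i+1}|\le2|B_i|$ for some $i\le2\ell$. A maximal disjoint family of sets $t+2P$, $t\in B_i$, shows that $B_i$ is covered by $4^dQ_i$ translates of $P$. Split it accordingly into pieces $B^j$, and put $Z=S\setminus B_{i+1}$. At most $s^2/Q_{i+1}$ pairs of points of $Z$ have their difference in $2P$. Hence
$$
\|1_{B_i}*1_{\pm Z}\|_2\le\sum_j\big(|B^j|s^2/Q_{i+1}\big)^{1/2}\le(4^ds^3/M)^{1/2}.
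$$
By Cauchy--Schwarz, at most $2qs^{2q-1}(4^d/M)^{1/2}$ relations have $t_1\in B_i$ and another term in $Z$. This is at most half the sum of the degrees in $B_i$. Thus $E_q(B_{i+1})\ge|B_{i+1}|\mathcal E/(8qs)$.

Delete from $B_{i+1}$, one at a time, points whose degree in the remaining set is less than $\mathcal E/(32q^2s)$. At most half of the relations are lost. We are left with a nonempty set $S_2$ in which all degrees are at least $c\mathcal E/s$. By (9), $|S_2|\ge cs$. The sumsets $qS_2$ and $(q-1)S_2$ are each covered by fewer than $2^m$ translates of $P$, for an integer $2\le m\le C\ell^2$.

\step{Few generators} Choose a maximal $\Lambda\subset S_2$ such that no sum of between 1 and $2m$ distinct elements, with signs, lies in $2P$. Join $y\in(q-1)S_2$ to $y+\lambda\in qS_2$ by an edge of colour $\lambda\in\Lambda$.

This bipartite graph has no subgraph of minimum degree $\ge8m$. Otherwise at least $(4m)^m$ walks of length $m$ with distinct colours would start from one vertex. Give each colour a random direction. For some choice, $(2m)^m$ of the walks respect the directions, and they use at least $2^m$ different sets of colours. Two walks with different sets would end in the same translate of $P$, against the choice of $\Lambda$.

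The edges can therefore be oriented with out-degrees at most $8m$. By Schur's test the adjacency matrix has norm at most $2\sqrt{8m|\Lambda|}$. Testing it on $1_{S_2}^{*q}$ and $1_{S_2}^{*(q-1)}$ gives
$$
c|\Lambda|\mathcal E/s\le2\sqrt{8m|\Lambda|\,\mathcal E\mathcal E'}.
$$
By (10), $k:=|\Lambda|\le CmK$.

Write $\Lambda$ as a vector $\boldsymbol\lambda\in G^k$. By maximality, each $t\in S_2$ lies in $w(t)\cdot\boldsymbol\lambda+2P$ for some $w(t)\in\Z^k$ with $\|w(t)\|_1\le2m$. For the elements of $\Lambda$ we take the unit vectors.

\step{Fewer free parameters} Each relation in $S_2$ gives a vector $v=\sum w(t_i)-\sum w(t_i')$, with $\|v\|_1\le4qm$ and $v\cdot\boldsymbol\lambda\in4qP$. If $z\in\R^k$ is orthogonal to all these vectors, the function $\varphi(t)=w(t)\cdot z$ respects all relations, and it determines $z$.

We bound the dimension by a trace argument, as in \cite{BDWY}. Averaging the relations with $t_1=t$ gives $\varphi=W\varphi$, where the rows of $W$ have $\ell^1$ norm at most $2q$. At most $\mathcal E'$ relations have two prescribed terms, so the entries of $W$ have modulus at most $Cs\mathcal E'/\mathcal E\le CK/s$. Hence $\|W\|_{HS}^2\le CK$, and the space of such $z$ has dimension at most $CK$.

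We can thus form a nonsingular $k\times k$ matrix $R$ whose rows are vectors $v$ and at most $CK$ unit vectors. Record $P$, $R$, and the coordinates of $\boldsymbol\lambda$ given by these unit vectors. We then know $\xi\in G^k$ such that $\boldsymbol\lambda$ belongs to $Z_1=\{y:Ry\in\xi+(4qP)^k\}$. The kernel of $R$ on $G^k$ has at most $|\det R|\le(4qm)^k$ elements, so
$$
|Z_1+P^k|\le(4qm)^k(8qm)^{dk}|P|^k.
$$
By Ruzsa's lemma, $Z_1$ is covered by $(8qm)^{(d+1)k}$ translates of $(2P)^k$. Naming one of them gives $\boldsymbol\lambda'$ with $\boldsymbol\lambda-\boldsymbol\lambda'\in(2P)^k$. Therefore
$$
S_2\subset\{w\cdot\boldsymbol\lambda':\|w\|_1\le2m\}+(4m+2)P.
$$
This set has at most $s\exp(C\ell^3)$ points. We have used $C(d+K)\log N+CK\ell^5$ bits, and $d\le CK$. Lemma~3 is proved, and Theorem~2 with it.

\section{Approximation at all heights}

Theorem~2 concerns one height. To apply it separately at each dyadic height of $f_x$ would bring back a logarithm. We avoid this by charging all heights to one bounded quantity.

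\stat{Lemma 4}{Let $\Theta\ge1$ and $S\subset G$, $s=|S|$. For the powers of two $L\in[N^{-1},N^2]$ there are signals $y_L$, described with $C(1+b_L)$ bits, such that
$$
\sum_LL^2b_L\le C\Theta s^2\log N,\qquad\sum_LL^2\mu\big(|f_{1_S-y_L}|>2L\big)\le C\Theta^{-2}s.
$$}

\textit{Proof of the lemma}. Assume $s\ge1$. For $z\in[0,1]^G$ put
$$
\Phi(z)=\sum_{t\in S}z(t)-\frac1{25}\sum_{t\in G}z(t)^{25}\le s.
$$
Below we use two kinds of moves $z\mapsto z'$, each specified by a finite description. Let $b(z)$ be the least total number of bits in a sequence of moves from 0 to $z$. For every power of two $L$, let $z_L$ attain
$$
V(L)=\max_z\Big(\Phi(z)-\frac{L^2b(z)}{\Theta s\log N}\Big)\in[0,s].
$$
Put $y_L=z_L^{24}$ and $b_L=b(z_L)$. Since $V(L/2)-V(L)\ge\frac34L^2b_L/(\Theta s\log N)$, the first estimate holds.

Fix $L\in[N^{-1},N^2]$, and write $z=z_L$, $r=1_S-z^{24}$. As $\Phi(z)\ge0$, we have $\sum z^{25}\le25s$. Let $A$ be the largest of the four sets $\{\re\sigma f_r>L\}$, $\sigma\in\{\pm1,\pm i\}$; they cover $\{|f_r|>2L\}$. Suppose that $A$ is not empty, and put
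$$
D=D_L=L^2\mu(A),\qquad H(t)=\frac LN\sum_{\omega\in A}\re\sigma e(-t\omega/N).
$$
Then $\sum rH\ge D$ and $\sum H^2\le D$. We shall find numbers $R,\GG>0$ and a move, possibly random, such that
$$
E\Phi(z')-\Phi(z)\ge\GG\ge cR^2D,\qquad E(\text{bits})\le R\,\GG\,sL^{-2}\log N.\leqno(11)
$$
This is enough. It gives $V(2^{-j}L)-V(L)\ge\GG(1-4^{-j}R/\Theta)$ for all $j\ge0$. The least $j$ with $4^{-j}R\le\Theta/2$ cannot be 0, so $R>4^j\Theta/8$ and
$$
D_L\le C\Theta^{-2}16^{-j}\big(V(2^{-j}L)-V(L)\big).
$$
As $\sum_L(V(2^{-j}L)-V(L))\le js$, the second estimate follows.

Let $W=\{|H|>Mz^{10}\}$, where $M\ge4$ is an absolute constant fixed below.

\step{First case: $\sum_{S\cap W}|H|>D/4$} The points where $|H|>8$ contribute at most $D/8$. So for some power of two $\eta\le4$, the set $Y=S\cap W\cap\{\eta<|H|\le2\eta\}$ satisfies
$$
s\ge|Y|\ge c\eta^{-9/10}D.
$$
It lies in $\Spec_\rho(A)$ with $\rho=\eta L/D$, and $N/(\rho^2|A|)=D/\eta^2$. Theorem~2, with $\gamma=\frac1{10}$ and $\epsilon=c\eta^{11/10}$, gives a set $U$ containing half of $Y$, with $|U|\le C\eta^{-21/10}D$.

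The move is $z'=\max(z,\zeta1_U)$ with $\zeta=c_1\eta^{1/20}$. Choose $c_1$ so that $\zeta\le1$ and $|U|\zeta^{24}\le|Y|/8$. Then choose $M$ so that $z\le\zeta/2$ on $Y$. The gain is at least
$$
|Y|\zeta/4-|U|\zeta^{25}\ge\GG:=c\eta^{-17/20}D.
$$
The number of bits, including $\eta$, $L$ and $|A|$, is at most
$$
C\eta^{-11/100}\frac{D^2}{\eta^2L^2}\log N\le C\eta^{-36/100}\,\GG\,sL^{-2}\log N.
$$
So (11) holds with $R=C\eta^{-36/100}$.

\step{Second case: $\sum_{S\cap W}|H|\le D/4$} On $W\setminus S$ we have $|r|\le|H|/M$, so $\sum_W|rH|\le D/2$. The quantity $rH-|rH|1_W$ has sum at least $D/2$, and it is $\le0$ where $z=0$. Hence for some $\zeta=2^{-i}\le1$ the set $Y=\{\zeta/2<z\le\zeta\}$ satisfies
$$
\sum_Y\big(rH-|rH|1_W\big)\ge\zeta^{1/2}D/8.
$$
Note that $|Y|\le Cs\zeta^{-25}$ and $\sum_Y|r|\le Cs/\zeta$.

Put $a=c_2\zeta^{-9}$, with $c_2\le1/(2M)$ small. Select each point of $A$ independently with probability $\pi=\min(1,C_2as\zeta^{-5/2}/N)$, where $C_2$ is large. Summing over the selected points and dividing by $\pi$ gives an unbiased estimate $H+\xi$ of $H$, with
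$$
E\xi(t)^2\le\zeta^{5/2}D/(C_2as).
$$
Let $h$ be $a(H+\xi)1_Y$ truncated to $[-\zeta,\zeta]$. The move replaces $z$ by $z+h$ truncated to $[0,1]$.

Extend $v^{25}/25$ outside $[0,1]$ by its tangents. Then the last truncation can only increase $\Phi$, and Taylor's formula shows that the gain is at least $\sum rh-C\zeta^{23}\sum h^2$. Since $a|H|\le\zeta/2$ on $Y\setminus W$, we have on $Y$
$$
|h-a(H+\xi)|\le a|H|1_W+a^2\xi^2/\zeta.
$$
The mean gain is therefore at least
$$
\tfrac18a\zeta^{1/2}D-Ca^2\zeta^{23}D-Cs\zeta^{-2}a^2\max_tE\xi(t)^2\ \ge\ \GG:=\tfrac1{16}a\zeta^{1/2}D.
$$
If no point is selected, there is no move. Otherwise we record the selected points and $i,\sigma,s,L$. The mean number of bits is at most $C(1+i)\pi|A|\log N\le C\zeta^{-4}\GG sL^{-2}\log N$. So (11) holds with $R=C\zeta^{-4}$. The lemma is proved.

\vskip2mm
We pass to general signals. Let $\LL$ be the set of powers of two in $[1,\sqrt T]$, and let $I\ge1$ be the least integer with $8^I\ge\log(eN/T)$. Put $\epsilon_i=\frac14(i+2)^{-2}$ for $0\le i<I$, and $\epsilon_I=\frac12$.

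\stat{Lemma 5}{For $x\in\KK_T$, $0\le i\le I$ and $L\in\LL$ there are functions $g_{i,L}$, described with $b_{i,L}$ bits, such that the sets $Z_{i,L}=\{|f_x-g_{i,L}|>\epsilon_iL\}$ satisfy
$$
\sum_LL^2b_{i,L}\le C8^iT\log N,\qquad\sum_LL^2\mu(Z_{i,L})\le C16^{-i},\qquad Z_{I,L}=\emptyset.
$$}

\textit{Proof of the lemma}. For $i=I$ use Lemma~1 with the $4N$ functions
$$
\psi_{t,\sigma}(\omega)=\sigma\sqrt{2T}\,e(-t\omega/N)\qquad(t\in G,\ \sigma\in\{\pm1,\pm i\})\leqno(12)
$$
and with $w^0$ uniform. Write $x=\sum_\sigma\sigma x_\sigma$, where the $x_\sigma$ are the positive and negative parts of $\re x$ and $\operatorname{Im}x$. The weights $x_\sigma(t)/\sqrt{2T}$ have sum at most 1. Spreading the remaining mass uniformly, we get $f_x=\psi_w$ with $\sum w_a^2\le2/T$. Thus $\Ent(w|w^0)\le\log(8N/T)\le C8^I$, as needed.

For $i<I$ expand in base two: $x_\sigma=\sum_{k\ge0}2^{-k}1_{S_{k,\sigma}}$, where $|S_{k,\sigma}|\le\min(4^k,2^k\sqrt T)$. Let $k_1$ be the least integer with $2^{k_1}\ge32^i\sqrt T$. The terms $k>k_1$ form a signal $x'$ with $\|x'\|_2^2\le C32^{-i}$, so
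$$
\sum_LL^2\mu(|f_{x'}|>\epsilon_iL/2)\le C16^{-i}.
$$
Choose powers of two $\eta_j\asymp\epsilon_i(j+1)^{-2}$ with $8\sum_{j\ge0}\eta_j\le\epsilon_i/2$. For $k=k_1-j\ge0$, apply Lemma~4 to $S_{k,\sigma}$ with $\Theta_j=4^i(j+1)/\eta_j$, and use its heights $\eta_j2^kL$, which lie in $[N^{-1},N^2]$. Let $g_{i,L}$ be the sum of the resulting polynomials $f_y$, with the coefficients $\sigma2^{-k}$. The errors contribute at most $C\sum_j\eta_j^{-2}\Theta_j^{-2}\le C16^{-i}$. The cost satisfies
$$
\sum_LL^2b_{i,L}\le C\log N\Big(T+\sum_j\eta_j^{-2}\Theta_j\min(4^{k_1-j},T)\Big)\le C4^i(i+1)^{14}\,T\log N.
$$
The lemma is proved.

\section{Proof of the upper estimates}

We first treat $|f_x|^2$ cut off by an envelope with a short description. For a fixed envelope the contraction principle would do. Here the envelope depends on $x$, and we reveal it one height at a time. Let $\HH=\{3\}\cup6\LL$, and let $\varepsilon_j$ be independent random signs.

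\stat{Lemma 6}{Fix $X_1,\dots,X_n$, $\tau>0$ and $\beta\ge T\log N$. Consider pairs $(x,\phi)$, where $x\in\KK_T$, $\phi:\Z_N\to\HH\cup\{0\}$, and the sets $B_\ell=\{\phi=\ell\}$, $\ell\in\HH$, are described with $b_\ell$ bits, $\sum\ell^2b_\ell\le\beta$. Then
$$
E\sup_{(x,\phi)}\Big[\frac1n\sum_j\varepsilon_j\min(|f_x|,\phi)^2(X_j)-\tau\mu_n\big((|f_x|^2+\phi^2)1_{\phi>0}\big)\Big]\le\frac{C\beta}{n\tau}.
$$}

\textit{Proof of the lemma}. By Jensen's inequality and a change of $\tau$, we may replace the signs by standard Gaussian variables, $1/n$ by $1/\sqrt n$ and $\tau$ by $2\tau$, and prove the bound $C\beta/\tau$.

The sequences $\BB=(B_{\ell'})_{\ell'\ge\ell}$ are the nodes of a tree. Put $b(\BB)=\sum_{\ell'\ge\ell}b_{\ell'}$, using shortest descriptions. Along the branch of an admissible $\phi$ we have $\sum\ell^2b(\BB)\le\frac43\beta$. With the functions (12), define for a node of height $\ell$ the vector
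$$
v_\BB(w)=\frac{2\ell}{\sqrt n}\big(\psi_w(X_j),\,\ell\big)_{j:\,X_j\in B_\ell},
$$
regarded as real. Let the $g_\BB$ be independent standard Gaussian vectors.

The function $\min(|\cdot|,\ell)^2$ is $2\ell$-Lipschitz and bounded by $\ell^2$. Use the first fact on the common part of two branches, and the second after they separate. This shows that the increments of our process are dominated by those of $\sum_\BB\langle g_\BB,v_\BB(w)\rangle$, where $\psi_w=f_x$ and the sum is over the branch of $\phi$. The Sudakov--Fernique inequality, which allows a common drift \cite{Vi}, reduces us to the latter process.

Put $\theta=\tau/(76T)$, take $w^0$ uniform, and define
$$
M_\BB=\max_w\Big[\sum_{\BB'}\Big(\langle g_{\BB'},v_{\BB'}(w)\rangle-\frac{\tau}{4\ell'^2}|v_{\BB'}(w)|^2\Big)-\frac1\theta\Ent(w|w^0)\Big].
$$
The sum is over $\BB$ and its ancestors, and $M=0$ at the root. Let $w^-$ be the maximizer for the parent $\BB^-$. The sum is concave in $w$, so the bracket of the parent is at most $M_{\BB^-}-\Ent(w|w^-)/\theta$. With $\nu=\tau/(2\ell^2)$ we deduce
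$$
\nu(M_\BB-M_{\BB^-})\le\inf_y\big(\nu h(y)+\tfrac12|g_\BB-y|^2\big),
$$
where
$$
h(y)=\max_w\Big(\langle y,v_\BB(w)\rangle-\frac1\theta\Ent(w|w^-)\Big)=\frac1\theta\log\sum_aw^-_ae^{\theta\langle y,v_a\rangle}
$$
and $v_a$ is the value of $v_\BB$ at the point mass $a$. Since $|v_a|^2\le152\,T\ell^2\mu_n(B_\ell)$, Jensen's inequality gives $Eh(g_\BB)\le\tau\ell^2\mu_n(B_\ell)$, conditionally on the ancestors.

The Gaussian infimum-convolution inequality \cite{BG} states that
$$
E\exp\inf_y\big(u(y)+\tfrac12|g-y|^2\big)\le\exp Eu(g).
$$
Hence $Y_\BB=\nu\big(M_\BB-M_{\BB^-}-\tau\ell^2\mu_n(B_\ell)\big)$ satisfies $Ee^{Y_\BB}\le1$. So $Z=\log(1+\sum_\BB2^{-b(\BB)}e^{Y_\BB})$ has mean at most $\log(1+|\HH|)$, and $Y_\BB\le b(\BB)+Z$ for all nodes. Summing along a branch, and using $\Ent(w|w^0)\le\log4N$, we bound the supremum by
$$
\frac{\log4N}\theta+\frac C\tau(\beta+TZ).
$$
The lemma is proved.

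\step{The envelopes} Fix $x\in\KK_T$, write $f=f_x$, and use Lemma~5. Put $\theta_i=2-1/(i+1)$ for $i<I$ and $\theta_I=\frac52$. Then $\theta_{i-1}+\epsilon_{i-1}\le\theta_i-\epsilon_i$ and $\theta_i+\epsilon_i\le3$. Define $\phi_{-1}=0$ and
$$
\phi_i(\omega)=\max\big(\{3\}\cup\{6L:|g_{i',L}(\omega)|>\theta_{i'}L\text{ for some }i'\le i\}\big).
$$
Let $A_i=\{\phi_i>\phi_{i-1}\}$, and put
$$
h_i=\phi_i^21_{A_i},\qquad\Psi_i=\min(|f|,\phi_i)^2,\qquad r_i=|f|^2-\Psi_i.
$$

If $i\ge1$ and $\phi_i=6L>\phi_{i-1}$ at a point, that point lies in $Z_{i,L}\cup Z_{i-1,L}$. If $\phi_0=6L$, it lies in $Z_{0,L}\cup\{|f|>L/2\}$. If $|f|>\phi_i$, it lies in $Z_{i,L}$ for the $L$ with $3L<|f|\le6L$. Therefore
$$
\mu(h_i)\le C16^{-i},\qquad\mu(r_i)\le C16^{-i},\qquad r_I=0.\leqno(13)
$$

The level sets of $\phi_i1_{A_i}$ and $\phi_{i-1}1_{A_i}$ at the height $\ell$ depend only on the $g_{i',L}$ with $i'\le i$ and $6L\ge\ell$. So both envelopes are admissible in Lemma~6, with $\beta=C8^iT\log N$.

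For a fixed set $B$ we have $E\exp(n\mu_n(B)-2n\mu(B))\le1$. Take a union bound over the heights and the descriptions. Except with probability $e^{-u}$, each of these level sets $B$, described with $b$ bits, satisfies $n\mu_n(B)\le2n\mu(B)+b+\log|\HH|+u$. It follows that
$$
E\sup_x\mu_n(h_i)\le C(16^{-i}+8^i\Delta^2).\leqno(14)
$$

\step{End of the proof} Fix $0\le k\le I$. We have
$$
\Psi_k=\sum_{i=0}^k\Big(\min(|f|,\phi_i1_{A_i})^2-\min(|f|,\phi_{i-1}1_{A_i})^2\Big),
$$
$$
(|f|^2+\phi_i^2)1_{A_i}\le r_k+2\sum_{i'=i}^kh_{i'}.
$$
Apply Lemma~6 to the two terms of index $i$ with $\tau_i=\frac14\min(12^i\Delta,2^{i-k})$. These numbers at least double at each step, and $2\sum\tau_i\le1$. With (14) we obtain
$$
E\sup_x\Big[\frac1n\sum_j\varepsilon_j\Psi_k(X_j)-\mu_n(r_k)\Big]\le C\sum_{i=0}^k\Big(\frac{8^i\Delta^2}{\tau_i}+\tau_i(16^{-i}+8^i\Delta^2)\Big),
$$
which is at most $C(\Delta+8^k\Delta^2)$. Symmetrization with an independent copy of the sample now gives, for either sign,
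$$
E\sup_x\big[\pm(\mu_n-\mu)(\Psi_k)-\mu_n(r_k)-\mu(r_k)\big]\le C(\Delta+8^k\Delta^2).\leqno(15)
$$

For $k=I$ we have $r_I=0$, and (15) gives (2). For the other direction,
$$
(\mu-\mu_n)(|f|^2)=(\mu-\mu_n)(\Psi_k)-\mu_n(r_k)+\mu(r_k).
$$
So the left side of (1) is at most $C(\Delta+8^k\Delta^2)+2\sup_x\mu(r_k)$. We may assume $\Delta\le1$. Take for $k$ the least integer with $16^{-k}\le\Delta$, or $I$ if that is smaller. Then $8^k\Delta\le16$, and (13) gives (1).

\section{The lower estimate}

We use Riesz products. Let $M$ be large, and let $h_1,\dots,h_M$ be real functions with $|h_k|\le1$, mean 0, variance $\sigma^2$, and covariances at most $\sigma^2/\log^2M$. If $n\sigma^2\ge16\log M$, then
$$
E\max_k|\mu_n(h_k)|\ge c\sigma\sqrt{\log M/n}.\leqno(16)
$$
Indeed, define $\theta$ by $\theta^2n\sigma^2=\frac12\log M$, and put $R_k=\prod_j(1+\theta h_k(X_j))$. Then $ER_k=1$, $ER_k^2\le\sqrt M$ and $ER_kR_l\le e^{1/\log M}$ for $k\ne l$. By Chebyshev's inequality some $R_k$ is at least $\frac12$, and by Chernoff's bound all $\mu_n(h_k^2)$ are at least $\sigma^2/2$, with probability $1-o(1)$. As $\log(1+v)\le v-v^2/3$ for $|v|\le\frac12$, this $k$ satisfies $\theta n\mu_n(h_k)\ge\frac1{12}\log M-\log2$. That proves (16).

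Multiplying $n$ by an integer can only decrease $E\delta_T$, by convexity. So we may assume $n\ge CT\log N$.

If $2\le T\le\sqrt N$, choose $T-1$ disjoint groups of at least $\sqrt N/3$ integers $t$ with $0<t<N/2$. In each group apply (16) to the functions $\cos(2\pi t\omega/N)$, and select the best $t$. Restrict the Hermitian form $\mu_n(|f_x|^2)-\|x\|_2^2$ to the point 0 and the selected points. The column of its matrix at 0 has mean length at least $c\Delta$, and this length is at most $\delta_T$.

If $T>\sqrt N$, put $m=[T/2]$ and $M=[\sqrt m]$. For $1\le k\le M$ take $x_k(t)=m^{-1/2}e(tk/M)$ on $0\le t<m$, and $h_k=(|f_{x_k}|^2-1)/m$. Then
$$
\mu(h_kh_l)=m^{-2}\sum_{0<|t|<m}(1-|t|/m)^2e\big(t(k-l)/M\big).
$$
So $\sigma^2\asymp1/m$, and the covariances are $O(M/m^2)$ by partial summation. Again (16) gives $E\delta_T\ge c\Delta$. Theorem~1 is proved.

\vskip2mm
One question remains. The second term of (2) is the reason for the restriction $\delta\le1/\log(eN/T)$ in the second half of Corollary~1. It accounts for sets of very small measure on which $f_x$ is large and which contain too many sample points. Such sets can only add energy, which is why they do not affect (1) or the reconstruction. I have not proved that $CT\log N$ random frequencies give the upper bound $1+\delta$ for a fixed $\delta$ and all $T$. That would follow if the factor $\log(eN/T)$ could be removed from (2).

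\end{document}
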